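# Gaussian Membership Inference Privacy Beyond Gaussian Gradients: Universality and Its Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Leemann, Pawelczyk and Kasneci derived the membership inference trade-off of one step of noisy SGD by replacing the batch mean with a Gaussian vector. We determine when this replacement gives the right answer. For every subgaussian gradient distribution, in any dimension and with arbitrarily dependent coordinates, we prove a two-sided finite-sample bound on the distance between the optimal trade-off curve and an explicit Gaussian curve. For batch size $n$, gradient covariance $\Sigma$ and noise level $\tau$, the error is governed by $\eta=n^{-1}\log\det(I+\Sigma/(n\tau)^2)$. For isotropic gradients in dimension $d=O(n)$, the Gaussian curve is uniformly correct if and only if $\eta\to0$. When $d\asymp n$, this places the threshold at $\tau\asymp1/n$, a factor $\sqrt d$ below the noise required by differential privacy. The main tool is an entropic central limit theorem for smoothed subgaussian sums whose error is linear in the dimension.

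## 1 Introduction

A gradient update averages over many records, and this averaging helps to hide each of them. Differential privacy (DP) gives no credit for the effect, since its adversary knows all records but one. Leemann, Pawelczyk and Kasneci [17] introduced $f$-Membership Inference Privacy ($f$-MIP) to capture it. In their model the records are random, and the adversary must decide whether a given one was used in training.

Their main result [17, Theorem 5.1 and Corollary 5.1] states that one step of noisy SGD has approximately a Gaussian trade-off curve, with parameter
$$\mu_{\rm step}\approx\sqrt{\frac{K}{n+n^2\tau^2/R^2}}.\tag{1}$$
Here $R$ is the clipping norm and $K$ bounds the squared Mahalanobis norm of a gradient.

The proof treats the batch mean as exactly Gaussian and does not estimate the resulting error. This matters because the interesting regime is $d\asymp n$. There the batch mean can be far from Gaussian in total variation, and an optimal attacker may exploit the difference. Later analyses of the trade-off assume independent coordinates [3] or Gaussian data [18]. Gradients typically satisfy neither assumption.

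We remove both assumptions and identify the noise level at which the Gaussian prediction becomes valid. Our contributions are:

1. **Universality with an explicit rate.** For all subgaussian gradients, we determine the optimal trade-off curve up to an error of order $\eta^{1/4}\sqrt{\log(e+1/\eta)}$ (Theorem 5.1). In particular, $R^2$ in (1) can be replaced by the largest eigenvalue of $\Sigma$, which is at least $d$ times smaller for isotropic gradients.
2. **A matching threshold.** For isotropic gradients, the condition $\eta\to0$ is also necessary. When $\eta\to\infty$, there are gradient distributions with an almost perfect attack, although (1) stays bounded (Theorem 5.2).
3. **An entropic central limit theorem.** A sum of isotropic subgaussian vectors, smoothed with noise of variance $s$, is within relative entropy $O(d/s)$ of a Gaussian, for any number of summands (Theorem 4.1).
4. **Extensions.** We treat noiseless SGD under a Fisher information bound, gradients with only four moments, and a full pass over the data (Theorem 5.3 and Corollary 5.2).

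## 2 Related Work

**Privacy notions.** Noiseless privacy [4] and membership inference privacy [16, 17] both use the randomness of the data as a source of protection. We work with the definition of [17], which builds on the trade-off functions of [8]. Elkordy et al. [11] bound the mutual information between one gradient and an aggregate through entropic central limit theorems, under independence or uniform log-concavity assumptions. Lemma 4.1 starts from the same entropy identity.

**Optimal attacks on means.** Sankararaman et al. [20] found the $\sqrt{d/n}$ law for independent Bernoulli attributes, and Dwork et al. [9] developed robust inner product attacks. The closest work is that of Azize and Basu [3]. For independent coordinates with $4+\delta$ moments, they derive the limiting Gaussian curve as $d/n$ converges, both without noise and with $\tau\asymp n^{-1/2}$. The regularized Mahalanobis parameter and the linear attack used below appear in their paper. They treat a fixed target, whereas we draw the target from the data distribution, as $f$-MIP prescribes. Michel, Basu and Kaufmann [18] give the exact finite-sample likelihood ratio for Gaussian data and extend it to sequences of releases. To our knowledge, neither universality under general dependence nor its threshold was previously known.

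**High-dimensional central limit theorems.** Under boundedness or moment assumptions, the squared Wasserstein error of a normalized isotropic sum is of order $d^2/n$ [22, 10, 12]. This is trivial when $d\asymp n$. The order $d/n$ is known under a Poincaré inequality [7] and for conditionally log-concave summands [5]. To reach all subgaussian laws, including discrete ones, we use van Handel's comparison theorem [14] and a coupling of Hua, Song and Tudose [15]. We combine these with martingale embeddings as in [10], gradual Gaussian replacement as in [22], and a shifted chain rule in the spirit of [2].

## 3 Preliminaries

Throughout, $n\ge2$. The letters $C,c$ denote positive universal constants unless stated otherwise.

### 3.1 Noisy Stochastic Gradient Descent

Let $\theta_1,\dots,\theta_n\in\mathbb R^d$ be i.i.d. sample gradients, after any clipping. One step of noisy SGD [1] publishes $\frac1n\sum_i\theta_i+\tau Z$ with $Z\sim N(0,I)$.

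The attacker knows the gradient law, so we center it. Restricting to its span, we may assume that its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Set
$$\sigma=n\tau,\qquad Y_k=\theta_1+\dots+\theta_k+\sigma Z,\qquad V_k=k\Sigma+\sigma^2I .$$
The release is equivalent to $Y_n$. We write $X=\Sigma^{-1/2}\theta$ for a whitened gradient.

**Definition 3.1 (Subgaussian gradients).** The gradient law is $L$-subgaussian if $\mathbb Ee^{\langle u,X\rangle}\le e^{L^2|u|^2/2}$ for all $u\in\mathbb R^d$. Necessarily $L\ge1$.

This condition concerns only one-dimensional projections. It requires neither a density nor any independence.

### 3.2 Membership Inference as a Hypothesis Test

Let $P_1$ be the law of $(\theta_1,Y_n)$. Let $P_0$ be the law of $(\theta',Y_n)$, where $\theta'$ is an independent gradient. We write $\mathbb E_1,\mathbb E_0$ for the corresponding expectations.

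**Definition 3.2 ($f$-MIP [17]).** Let $\beta(\alpha)$ be the smallest false negative rate of a test of $P_0$ against $P_1$ with false positive rate at most $\alpha$. The step is $f$-MIP if $\beta\ge f$.

A test on the pair may choose a different false positive rate for each target. Thus $\beta$ is the stochastic composition of the per-target curves, as defined in [17]. The *advantage* of a test is its true positive rate minus its false positive rate.

Let $g_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ be the trade-off between $N(0,1)$ and $N(\mu,1)$. The property $g_\mu$-MIP is called $\mu$-GMIP.

**Definition 3.3 (Gaussian curve).** Put
$$\mu(\theta)^2=\theta^\top V_n^{-1}\theta,\qquad \bar\mu^2=\mathbb E\mu(\theta)^2=\operatorname{tr}(\Sigma V_n^{-1}).$$
The Gaussian curve $\beta_G$ is the trade-off between $(\theta,\xi)$ and $(\theta,\xi+\mu(\theta))$, where $\xi\sim N(0,1)$ is independent of $\theta$. Equivalently, it is the stochastic composition of the curves $g_{\mu(\theta)}$.

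## 4 From Entropy to Membership Inference Privacy

The *linear score* of a target $\theta'$ and a release $y$ is
$$\ell(\theta',y)=\theta'^\top V_n^{-1}y-\tfrac12\mu(\theta')^2,\qquad\text{so that}\quad \mathbb E_1\ell=\tfrac12\bar\mu^2 .$$
We will show that the release contains hardly more than $\bar\mu^2/2$ nats of information about the target. The linear score accounts for that amount, so no other attack can do much better.

### 4.1 The Information Available to the Attacker

Define
$$I_k=I(\theta_1;Y_k),\qquad D_k=\mathrm{KL}\big(Y_k\,\|\,N(0,V_k)\big),\qquad D=\max_{n/2\le k\le n}D_k .$$
Note that $I_n=\mathrm{KL}(P_1\|P_0)$. The next two lemmas are proved in Appendix A.

**Lemma 4.1 (Information bound).** If $D<\infty$, then
$$I_n\le\frac{\bar\mu^2}2+2\bar\mu\sqrt{\frac Dn}+\frac{3D}n+\frac{\bar\mu^2}n .$$

**Lemma 4.2 (From information to trade-offs).** Let $m_3=\sup_{|u|=1}\mathbb E|\langle u,X\rangle|^3$. For every probability measure of the form $Q=e^{\tilde\ell}P_0$,
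$$\|\beta-\beta_G\|_\infty\le\sqrt{2\,\mathrm{KL}(P_1\|Q)}+\mathbb E_1|\tilde\ell-\ell|+\frac{Cm_3\bar\mu}{\sqrt n}.$$

Lemma 4.1 asks only for $D=o(n)$. Approximating the release by a Gaussian through Pinsker's inequality would require $D=o(1)$.

### 4.2 An Entropic Central Limit Theorem

For $\sigma>0$, let
$$\Lambda=\log\det(I+\Sigma/\sigma^2),\qquad \eta=\Lambda/n .$$

**Theorem 4.1 (Smoothed subgaussian sums).** Let the gradient law be $L$-subgaussian, and let $X_1,X_2,\dots$ be independent whitened gradients. For all $k\ge1$ and $s>0$,
$$\mathrm{KL}\big(X_1+\dots+X_k+\sqrt s\,Z\ \big\|\ N(0,(k+s)I)\big)\le CL^4\,\frac ds.\tag{2}$$
Moreover, for $\sigma>0$ and $1\le k\le n$,
$$D_k\le CL^4\Lambda\log^2\!\big(e+n\bar\mu^2/\Lambda\big).\tag{3}$$

The proof is in Appendix B. It uses the noise to turn a few summands into a Gaussian, and then uses that Gaussian as noise for further summands.

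## 5 The Trade-off Curve of Noisy SGD

### 5.1 One Step of Noisy SGD

We can now state our main result, which is proved in Appendix C.

**Theorem 5.1 (Universality of the Gaussian curve).** For every dimension $d$, every $L$-subgaussian gradient law and every $\tau>0$,
$$\sup_{\alpha\in[0,1]}|\beta(\alpha)-\beta_G(\alpha)|\ \le\ \varepsilon:=CL^3(1+\bar\mu)\,\eta^{1/4}\sqrt{\log(e+1/\eta)} .$$
Furthermore,
$$\eta\le\bar\mu^2\Big(\frac1n+\frac{\lambda_1}{n^2\tau^2}\Big).\tag{4}$$

For bounded $L$ and $\bar\mu$, the error therefore vanishes as soon as $n\to\infty$ and $n\tau/\sqrt{\lambda_1}\to\infty$, whatever the dimension.

**Corollary 5.1 (Approximate $\mu$-GMIP).** In the setting of Theorem 5.1:

(a) If $|X|^2\le K$ almost surely, the step is $f$-MIP with
$$f=(g_{\mu_*}-\varepsilon)_+,\qquad \mu_*=\sqrt{\frac K{n+n^2\tau^2/\lambda_1}} .$$

(b) In all cases, $\|\beta-g_{\bar\mu}\|_\infty\le\varepsilon+\mathbb E|\mu(\theta)-\bar\mu|$.

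**Remark 5.1 (Magnitude of the noise).** Clipping at $R$ gives $\lambda_1\le\operatorname{tr}\Sigma\le R^2$. For isotropic gradients, part (a) thus reaches the parameter (1) with at most a $1/d$ fraction of the noise variance. Part (b) shows that $\bar\mu$ is the exact parameter whenever $\mu(\theta)$ concentrates. For comparison, $\mu$-Gaussian DP is obtained at $n\tau=2R/\mu\ge2\sqrt{\operatorname{tr}\Sigma}/\mu$.

### 5.2 The Noise Threshold

The next theorem shows that $\eta$ is the right parameter. Its proof is in Appendix D.

**Theorem 5.2 (Exact threshold).** Fix $L\ge\sqrt2$. Let $n\to\infty$ with $d=d_n=O(n)$ and $\tau=\tau_n>0$. Consider all $L$-subgaussian laws with $\Sigma=I$, for which $\eta=\frac dn\log(1+(n\tau)^{-2})$.

(a) The supremum of $\|\beta-\beta_G\|_\infty$ over these laws tends to $0$ if and only if $\eta\to0$.

(b) If $\eta\to\infty$, there are finitely supported laws in this class, with $|\theta|^2\le d+3$, against which an attack has advantage tending to $1$.

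For $d\asymp n$, the condition in (a) reads $n\tau\to\infty$. For fixed $d$, it reads $\log_+(1/\tau)=o(n)$.

**Remark 5.2 (On the noiseless case).** The theorem of [17] is stated for all laws with finite variance, including at $\tau=0$. It cannot hold in that generality, even for a fixed bounded law on $\mathbb R$.

Let $E\subset\mathbb R$ be a compact perfect set that is linearly independent over $\mathbb Q$ [19]. Draw uncentered gradients from an atomless law on $E$. Declare membership when $\sum_i\theta_i-\theta'$ is a sum of $n-1$ elements of $E$. By linear independence, this happens exactly when $\theta'\in\{\theta_1,\dots,\theta_n\}$. Hence $\beta\equiv0$ for every $n$.

### 5.3 No Noise, Heavy Tails, and One Pass over the Data

Smoothness of the gradient law can replace the noise, and additional noise can replace the tail assumption.

**Theorem 5.3 (Two extensions).**

(a) Suppose the law is $L$-subgaussian and $X$ has a density $p$ with Fisher information $\mathcal J=4\int|\nabla\sqrt p|^2<\infty$. Then for every $\tau\ge0$,
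$$\|\beta-\beta_G\|_\infty\le CL^3(1+\bar\mu)\,(d\mathcal J/n^3)^{1/8}.$$

(b) Suppose only that $\mathbb E\langle u,X\rangle^4\le\kappa$ for all unit vectors $u$, and that $\tau>0$ and $\Lambda\le\Lambda_0$. Then
$$\|\beta-\beta_G\|_\infty\le C(\kappa,\Lambda_0)\,(\log n)^{-1/4}.$$

When $d\asymp n$, part (a) gives universality without noise provided $\mathcal J=o(dn)$. Part (b) covers the noisy regime of [3], namely $\lambda_1=O(1)$, $d\asymp n$ and $\tau\asymp n^{-1/2}$, without independent coordinates.

**Corollary 5.2 (One pass of SGD).** Split an i.i.d. dataset into disjoint batches of size $n$, use each batch once, and publish every update. Suppose that at each value of the model parameters the one-step curve is at least $g_{\mu_*}-\varepsilon$. Then the whole run is $(g_{\mu_*}-\varepsilon)_+$-MIP.

Both results are proved in Appendix E.

## 6 Conclusion and Future Work

For subgaussian gradients, the Gaussian description of membership inference is correct once the noise on the batch sum dominates the standard deviation of a single gradient in every direction. For isotropic gradients with $d\asymp n$, no smaller order of noise suffices in general.

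Several limitations remain. Our constants are not explicit, and we do not claim that the exponent $1/4$ or the dependence on $L$ is optimal. The error is additive, so it does not certify true positive rates below $\varepsilon$. Finally, we do not treat several epochs: reused records are no longer fresh sources of randomness, and that case needs a different argument.

## Appendix A. Proofs of Lemmas 4.1 and 4.2

### A.1 Proof of Lemma 4.1

Let $h$ denote differential entropy. Then $I_k=h(Y_k)-h(Y_{k-1})$ and $h(Y_k)=h(N(0,V_k))-D_k$. Since $Y_{k+1}=Y_k+\theta_{k+1}$, data processing shows that $I_k$ is non-increasing. For $1\le m\le n/2$, it follows that
$$mI_n\le h(Y_n)-h(Y_{n-m})\le\tfrac12\log\det(V_nV_{n-m}^{-1})+D\le\tfrac m2\operatorname{tr}(\Sigma V_{n-m}^{-1})+D .$$
We have $V_{n-m}\succeq(1-m/n)V_n$ and $(1-m/n)^{-1}\le1+2m/n$. Hence
$$I_n\le\frac{\bar\mu^2}2+\frac{\bar\mu^2m}n+\frac Dm .$$
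The choice $m=\min\{\lfloor n/2\rfloor,\ \lfloor\sqrt{nD}/\bar\mu\rfloor+1\}$ gives the claim, because $\lfloor n/2\rfloor\ge n/3$. ∎

### A.2 Proof of Lemma 4.2

**Step 1: Duality.** By the Neyman–Pearson lemma,
$$1-\beta(\alpha)=\inf_{t\ge0}\{t\alpha+H_t\},\qquad H_t=\sup_{0\le T\le1}(\mathbb E_1T-t\,\mathbb E_0T).$$
Let $\varphi_t(z)=(1-te^{-z})_+$. This function is $1$-Lipschitz and takes values in $[0,1]$. The same duality holds for $\beta_G$, with
$$H_t^G=\mathbb E\varphi_t\big(\mu(\theta)^2/2+\mu(\theta)\xi\big).$$
It therefore suffices to bound $|H_t-H_t^G|$ uniformly in $t$.

**Step 2: Passing through $Q$.** We have
$$\sup_T(\mathbb E_QT-t\,\mathbb E_0T)=\mathbb E_0(e^{\tilde\ell}-t)_+=\mathbb E_Q\varphi_t(\tilde\ell).$$
Replacing $Q$ by $P_1$ changes each of the two outer expressions by at most $\mathrm{TV}(P_1,Q)$. Pinsker's inequality and the Lipschitz property give
$$|H_t-\mathbb E_1\varphi_t(\ell)|\le\sqrt{2\,\mathrm{KL}(P_1\|Q)}+\mathbb E_1|\tilde\ell-\ell| .$$

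**Step 3: A one-dimensional limit theorem.** Condition on $\theta_1$. Put $u=V_n^{-1}\theta_1$, $\mu=\mu(\theta_1)$ and $a^2=u^\top\Sigma u$. Then $u^\top V_nu=\mu^2$, so $a\le\mu/\sqrt n$. Under $P_1$,
$$\ell=\mu^2/2+\langle u,\theta_2+\dots+\theta_n+\sigma Z\rangle .$$
Adding one more independent summand changes this by at most $a$ in $L^1$, and makes its variance $\mu^2$.

For i.i.d. standardized $\zeta_i$, the Wasserstein distance $W_1$ between $\zeta_1+\dots+\zeta_n$ and $N(0,n)$ is at most $\mathbb E|\zeta_1|^3$ [13]. The conditional law of $\ell$ is therefore within $(1+m_3)\mu/\sqrt n$ of $N(\mu^2/2,\mu^2)$ in $W_1$. Averaging over $\theta_1$, and using $m_3\ge1$ and $\mathbb E\mu\le\bar\mu$, completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

Write $X\preceq_{\rm cx}G$ if $\mathbb Ef(X)\le\mathbb Ef(G)$ for all convex $f$. We use three known results.

- **Subgaussian comparison** [14, Theorem 1.1]. Suppose $X$ is centered and $\mathbb P(|\langle u,X\rangle|>t)\le2e^{-t^2/2}$ for all unit $u$ and all $t\ge0$. Then $X\preceq_{\rm cx}c_0Z$ for a universal constant $c_0$.
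- **Log-concave martingale coupling** [15, Proposition 3.3]. Suppose $X$ is finitely supported, $G$ is a nondegenerate centered Gaussian, and $X\preceq_{\rm cx}\frac12G$. Then there is a coupling with $\mathbb E[G\mid X]=X$ in which each conditional law of $G$ given $X$ has a log-concave density with respect to the law of $G$.
- **Caffarelli's contraction theorem** [6]. A probability measure with a log-concave density with respect to $N(0,qI)$ is the image of $N(0,qI)$ under a $1$-Lipschitz map.

Set $q=\lceil4c_0^2L^2\rceil\le CL^2$. The first result, applied to $X/L$, gives $X\preceq_{\rm cx}\frac12\sqrt q\,Z$. Let $S_m=X_1+\dots+X_m$.

### B.1 Replacing one block

The following lemma combines the representation in [15] with the method of [10]. A related matrix estimate for conditionally log-concave sums is [5, Theorem 1.1].

**Lemma B.1.** For every $m\ge1$, the vector $S_m+\sqrt{mq}\,Z$ can be coupled with a $N(0,m(q+1)I)$ vector so that their difference $\Delta$ satisfies $\mathbb E\Delta\Delta^\top\preceq I$.

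*Proof.* **Step 1: Reduction to finite support.** Let $X^{(r)}$ be the conditional expectations of $X$ along increasing finite partitions that generate the Borel sets. Then $X^{(r)}\to X$ in $L^2$, $X^{(r)}\preceq_{\rm cx}X$, and $\operatorname{Cov}X^{(r)}\preceq I$. Couplings with convergent marginals are tight, and the bound $\mathbb E\Delta\Delta^\top\preceq I$ is preserved under weak limits. So it suffices to treat a finitely supported $X$ with covariance $A\preceq I$, taking $N(0,m(qI+A))$ as the target.

**Step 2: A martingale representation.** Let $B$ be a standard Brownian motion independent of $X$. The second and third results give $1$-Lipschitz maps $\Psi_x$ such that $\mathbb E\Psi_x(B_q)=x$ and $G=\Psi_X(B_q)\sim N(0,qI)$. By Itô's formula,
$$G=X+\int_0^q\Gamma_t\,dB_t,\qquad \Gamma_t=\mathbb E[\nabla\Psi_X(B_q)\mid X,B_t],\qquad\|\Gamma_t\|_{\rm op}\le1 .$$
Put $M_t=I-\Gamma_t\Gamma_t^\top$, so that $0\preceq M_t\preceq I$. Comparing covariances gives $\int_0^q\mathbb EM_t\,dt=A$.

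**Step 3: Summing copies.** Take independent copies $(X_i,B^i)_{i\le m}$ and a further independent Brownian motion $B^0$. Work in their natural filtration, with all $X_i$ known at time $0$. Define
$$\Xi_t=\sum_{i=1}^m\int_0^t\Gamma^i_s\,dB^i_s+\int_0^t(m\,\mathbb EM_s)^{1/2}dB^0_s .$$
Then $S_m+\Xi_q\sim N(0,m(qI+A))$. The quadratic covariation of $\Xi$ has density
$$\Omega_t=mI-\sum_{i=1}^m(M^i_t-\mathbb EM_t)\succeq0 .$$
By the representation theorem for continuous martingales, $\Xi_t=\int_0^t\Omega_s^{1/2}dW_s$ for a Brownian motion $W$ in an extension of this filtration. In particular, $W$ is independent of $X_1,\dots,X_m$. Thus $S_m+\sqrt m\,W_q$ has the law of $S_m+\sqrt{mq}\,Z$.

**Step 4: The error.** Let $\Delta=\Xi_q-\sqrt m\,W_q$. For $x\ge0$ we have $(\sqrt x-\sqrt m)^2\le(x-m)^2/m$. Applying this to the eigenvalues of $\Omega_t$ and using Itô's isometry,
$$\mathbb E\Delta\Delta^\top=\int_0^q\mathbb E(\Omega_t^{1/2}-\sqrt mI)^2dt\preceq\frac1m\int_0^q\mathbb E(\Omega_t-mI)^2dt=\int_0^q\mathbb E(M_t-\mathbb EM_t)^2dt .$$
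The last integrand is at most $\mathbb EM_t^2\preceq\mathbb EM_t$. So the integral is at most $A\preceq I$. ∎

**Lemma B.2.** Let $s\ge q$ and $1\le m\le2s$ be integers. Then $S_m+\sqrt s\,Z$ can be coupled with a $N(0,(s+m)I)$ vector so that each coordinate of the difference has $L^2$ norm at most $4q$.

*Proof.* Split the summands into blocks of size at most $\lfloor s/q\rfloor$. Since $\lfloor s/q\rfloor\ge s/(2q)$, at most $4q$ blocks are needed. Replace the blocks by Gaussians of the same covariance, one at a time. When a block of size $b$ is replaced, the sum contains an independent Gaussian of variance at least $s\ge bq$, so Lemma B.1 applies. Glue these couplings and use Minkowski's inequality. ∎

### B.2 Passing through all scales

Fix $k\ge1$. For a positive diagonal matrix $\mathsf N=\operatorname{diag}(N_i)$, let
$$F(\mathsf N)=\mathrm{KL}\big(S_k+\mathsf N^{1/2}Z\,\|\,N(0,kI+\mathsf N)\big).$$

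**Lemma B.3.** Let $s_0\ge q$ be an integer with $N_i\ge2s_0$ for all $i$. Put $J_i=\#\{j\ge0:2^j\le k,\ 2^js_0<N_i\}$. Then
$$F(\mathsf N)\le48q^2\sum_i\frac{J_i^2}{N_i}.$$

*Proof.* **Step 1: Construction.** Let $s_j=2^js_0$. Write $k=m_0+\dots+m_J$, where $m_j=2s_j$ for $j<J$ and $1\le m_J\le2s_J$. Then $2^J\le k$.

Split the noise into independent parts $U_0\sim N(0,s_0I)$ and $W_{-1}\sim N(0,\mathsf N-s_0I)$. Stage $j$ receives a vector $U_j\sim N(0,s_jI)$ and otherwise uses only fresh randomness. It proceeds as follows.

1. Draw a sum $T_j$ of $m_j$ new copies of $X$.
2. By Lemma B.2, write $U_j+T_j=G_j+\Delta_j$. Here $G_j\sim N(0,(s_j+m_j)I)$, and each coordinate of $\Delta_j$ has $L^2$ norm at most $4q$.
3. If $j<J$, split $G_j=U_{j+1}+W_j$ into independent Gaussians with covariances $2s_jI$ and $s_jI$. If $j=J$, set $W_J=G_J$.

Telescoping gives
$$S_k+\mathsf N^{1/2}Z\overset d=\sum_{j=-1}^JW_j+\sum_{j=0}^J\Delta_j .$$
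The covariances of the $W_j$ add up to $kI+\mathsf N$. All variables from stages after $j$ are functions of $U_{j+1}$ and fresh randomness. Hence $W_j$ is independent of $(W_l,\Delta_l)_{l>j}$.

**Step 2: Assigning each error to a Gaussian.** Let $\Pi_j$ be the projection onto the coordinates with $N_i\le s_j$. Note that $\Pi_0=0$. Define
$$H_{-1}=\sum_{j=0}^J(I-\Pi_j)\Delta_j,\qquad H_j=\Pi_{j+1}\Delta_{j+1}\ \ (0\le j<J),\qquad H_J=0 .$$
Then $\sum_jH_j=\sum_j\Delta_j$. Moreover, $W_j$ is independent of the collection $\big(H_j,(W_l,H_l)_{l>j}\big)$.

**Step 3: The chain rule.** Compare the joint law of $(W_j+H_j)_j$ with the product of the laws of the $W_j$, using the chain rule in the order $J,J-1,\dots,-1$. Given the terms with larger index, $W_j+H_j$ is a mixture of translates of $W_j$. By convexity of relative entropy, its contribution is at most $\frac12\mathbb E[H_j^\top\operatorname{Cov}(W_j)^{-1}H_j]$.

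Now apply data processing to the sum of the terms. Coordinate $i$ of $H_{-1}$ collects at most $J_i$ errors, so
$$F(\mathsf N)\le\frac12\sum_i\Bigg[\frac{(4qJ_i)^2}{N_i-s_0}+\sum_{j\ge1:\,s_j\ge N_i}\frac{16q^2}{s_{j-1}}\Bigg]\le\sum_i\frac{16q^2J_i^2+32q^2}{N_i}.$$
Since $J_i\ge1$, the lemma follows. ∎

### B.3 Completing the proof

Suppose $\mathsf N'\succeq\mathsf N$. Data processing gives $I(S_k;S_k+\mathsf N'^{1/2}Z)\le I(S_k;S_k+\mathsf N^{1/2}Z)$. So passing from $\mathsf N$ to $\mathsf N'$ raises the entropy of the noisy sum by at most $\frac12\sum_i\log(N_i'/N_i)$. It also raises the entropy of the reference Gaussian. Therefore
$$F(\mathsf N)\le F(\mathsf N')+\tfrac12\sum_i\log(N_i'/N_i).\tag{5}$$

**Proof of (2).** If $s\ge2q$, take $s_0=\lfloor s/2\rfloor$ in Lemma B.3. Then $J_i\le2$, and $F(sI)\le192q^2d/s$. If $s<2q$, then (5) and Lemma B.3 with $s_0=q$ give
$$F(sI)\le24qd+\tfrac d2\log(2q/s)\le49q^2d/s .$$

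**Proof of (3).** Whiten in an eigenbasis of $\Sigma$, and put $x_i=\lambda_i/\sigma^2$. Then $D_k=F(\mathsf N)$ with $N_i=1/x_i$. Apply (5) with $N_i'=\max(N_i,2q)$, followed by Lemma B.3 with $s_0=q$. There are two kinds of coordinates.

- If $N_i<2q$, coordinate $i$ contributes at most $24q+\frac12\log(2qx_i)$. This is at most $Cq^2\log(1+x_i)$, because $\log(1+x_i)\ge1/(3q)$ and $\log(2qx_i)\le2q\log(1+x_i)$.
- If $N_i\ge2q$, then $J_i\le1+\log_2\min(N_i,n)$ and $x_i\le2\log(1+x_i)$.

Together these give
$$D_k\le Cq^2\sum_i\log(1+x_i)\,\log^2\!\big(e+\min(1/x_i,n)\big).$$
The weights $\log(1+x_i)$ sum to $\Lambda$, and
$$\sum_i\log(1+x_i)\min(1/x_i,n)\le\sum_i\min(1,nx_i)\le2\sum_i\frac{nx_i}{1+nx_i}=2n\bar\mu^2 .$$
The function $t\mapsto\log^2(e+t)$ is concave on $[0,\infty)$, so Jensen's inequality gives (3). ∎

## Appendix C. Proof of Theorem 5.1 and Corollary 5.1

**Step 1: Normalizing the linear score.** Let $u=V_n^{-1}\theta'$ and $a^2=u^\top\Sigma u\le\mu(\theta')^2/n$. Define
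$$r(\theta')=n\big(\log\mathbb E_\theta e^{\langle u,\theta\rangle}-a^2/2\big).$$
Then $\mathbb E_0[e^{\ell}\mid\theta']=e^{r(\theta')}$. Hence $Q=e^{\ell-r}P_0$ is a probability measure.

**Step 2: Bounding the normalization.** For a standardized $L$-subgaussian variable $\zeta$ and $a\ge0$, we claim that
$$|\log\mathbb Ee^{a\zeta}-a^2/2|\le CL^3a^3 .$$
If $La\ge1$, both terms lie in $[0,L^2a^2/2]$, which suffices. If $La<1$, put $t=\mathbb Ee^{a\zeta}-1\in[0,L^2a^2]$. Taylor's formula gives $|t-a^2/2|\le a^3\mathbb E|\zeta|^3e^{a|\zeta|}\le CL^3a^3$. Also $|\log(1+t)-t|\le t^2\le L^3a^3$. This proves the claim.

It follows that $|r|\le CL^3\mu(\theta')^3/\sqrt n$. In an eigenbasis, $\mu(\theta)^2$ is a combination of the squared coordinates of $X$, with nonnegative weights that sum to $\bar\mu^2$. Minkowski's inequality gives $\mathbb E\mu(\theta)^4\le CL^4\bar\mu^4$. Hence $\mathbb E|r|\le CL^6\bar\mu^3/\sqrt n$.

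**Step 3: Applying the two lemmas.** By Lemma 4.1,
$$\mathrm{KL}(P_1\|Q)=I_n-\frac{\bar\mu^2}2+\mathbb Er\le\delta:=2\bar\mu\sqrt{\frac Dn}+\frac{3D}n+\frac{\bar\mu^2}n+\frac{CL^6\bar\mu^3}{\sqrt n}.$$
Lemma 4.2 bounds $\|\beta-\beta_G\|_\infty$ by $\sqrt{2\delta}+\delta+CL^3\bar\mu/\sqrt n$. The norm is at most $1$, so the term $\delta$ can be absorbed into $C\sqrt\delta$.

Now suppose that $\rho$ satisfies
$$\bar\mu^2/n\le\rho\qquad\text{and}\qquad D/n\le CL^4(1+\bar\mu)^2\rho.\tag{6}$$
If $\rho\le1$, then $\delta\le CL^6(1+\bar\mu)^2\sqrt\rho$, and we obtain
$$\|\beta-\beta_G\|_\infty\le CL^3(1+\bar\mu)\rho^{1/4}.\tag{7}$$
If $\rho>1$, then (7) is trivial. Steps 1–3 did not use $\tau>0$.

**Step 4: Choosing $\rho$.** Take $\rho=\eta\log^2(e+1/\eta)$. With $x_i=\lambda_i/\sigma^2$,
$$\bar\mu^2=\sum_i\frac{x_i}{1+nx_i}\le\Lambda\le\sum_ix_i\le\bar\mu^2(1+nx_1).$$
This proves (4) and the first half of (6). The second half follows from (3), because $\log(e+\bar\mu^2/\eta)\le(1+\bar\mu)\log(e+1/\eta)$. Now (7) proves Theorem 5.1.

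**Step 5: The corollary.** If $|X|^2\le K$, then $\mu(\theta)\le\mu_*$. A test in the Gaussian experiment with conditional false positive rates $\alpha(\theta)$ thus has false negative rate at least
$$\mathbb Eg_{\mu_*}(\alpha(\theta))\ge g_{\mu_*}(\mathbb E\alpha(\theta)),$$
by convexity. So $\beta_G\ge g_{\mu_*}$, which gives (a).

For (b), the laws of $(\theta,\xi+\mu(\theta))$ and $(\theta,\xi+\bar\mu)$ differ by at most $\mathbb E|\mu(\theta)-\bar\mu|$ in total variation. The null hypothesis is the same in both experiments, so their curves differ by at most this amount. ∎

## Appendix D. Proof of Theorem 5.2

If $\eta\to0$, Theorem 5.1 applies with $\bar\mu^2\le d/n=O(1)$. For the converse, pass to a subsequence on which $\eta$ is bounded away from zero and $d/n\to\gamma<\infty$. Then $\sigma$ is bounded. The idea is to hide a random tag in the low-order digits of each gradient.

**Step 1: The distribution.** Let $r=\max\{1,\lfloor\log_4(1/\sigma)\rfloor\}$. Then
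$$dr\ge c\,n\eta\qquad\text{and}\qquad4^{r-1}\sigma^2\le\max(\sigma,\sigma^2).\tag{8}$$
Draw independently and uniformly $\omega\in\{\pm1\}^d$, a sign $\zeta$, and a tag $(j,l)\in\{1,\dots,d\}\times\{0,\dots,r-1\}$. Set
$$v=\zeta\,2^{-l}e_j,\qquad\theta=b(\omega+v),\qquad b^{-2}=1+\mathbb E4^{-l}/d\in[1,2].$$
This law is centered and has $\Sigma=I$. It satisfies $\mathbb Ee^{\langle u,\theta\rangle}\le e^{|u|^2}$, so it is $\sqrt2$-subgaussian.

We have $d-2\le|\theta|^2\le d+3$. Hence $\mu(\theta)^2\to\gamma$ uniformly, and $\beta_G\to g_{\sqrt\gamma}$ uniformly. The attacker can read the tag from the target: $j$ is the only coordinate with $|\theta_j|\ne b$, and $\big||\theta_j|/b-1\big|=2^{-l}$.

**Step 2: Testing for the tag.** Write $y=Y_n/b$. Let $(j,l)$ be the target's tag, and put
$$A=\cos\big(\pi2^l(y_j-n)\big).$$
A sum of $n$ signs differs from $n$ by an even integer. So $A$ does not depend on the sign vectors $\omega$ in the batch. For an independent copy $\tilde v$ of $v$,
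$$\phi_l:=\mathbb Ee^{\mathrm i\pi2^l\tilde v_j}=1-\frac1{dr}\sum_{l'=l}^{r-1}\big(1-\cos(\pi2^{l-l'})\big)\ge1-\frac4{dr}.$$
If the target is in the batch, it adds $\pm\pi$ to the phase. Given the tag, we therefore have
$$\mathbb E_0A=\phi_l^{\,n}\,e^{-\pi^24^l\sigma^2/(2b^2)},\qquad\mathbb E_1A=-\phi_l^{\,n-1}e^{-\pi^24^l\sigma^2/(2b^2)}.$$
Let the attacker draw a bit $B$ that equals $1$ with probability $(1-A)/2$. Put $p_i=P_i(B=1)$. For large $n$,
$$p_1-p_0\ge\Big(1-\frac4{dr}\Big)^ne^{-\pi^24^{r-1}\sigma^2}.$$
By (8), this is bounded away from zero.

If $\eta\to\infty$, then $\sigma\to0$ and the bound tends to $1$. This proves (b). If $\gamma=0$, the advantage allowed by $\beta_G$ tends to $0$, so (a) follows in that case.

**Step 3: The case $\gamma>0$.** We combine $B$ with a linear attack. Let $\omega'$ be the target's sign vector, and set
$$T=(dn)^{-1/2}\sum_{i\ne j}\omega'_iy_i .$$
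Let $T^\circ$ be the same expression with $y$ replaced by the sum of the batch's sign vectors. Under both hypotheses, $\omega'$ is independent of all the vectors $v$ and of $Z$. Hence
$$\mathbb E(T-T^\circ)^2\le\frac{n+2d\sigma^2}{dn}\to0 .$$
The bit $B$ depends only on the vectors $v$, on $Z$, and on the attacker's coin. The conditional law of $T^\circ$ given these is fixed, so $T^\circ$ is independent of $B$.

Under $P_0$, the variable $\sqrt{dn}\,T^\circ$ is a sum of $(d-1)n$ independent signs. Under $P_1$, it equals $d-1$ plus a sum of $(d-1)(n-1)$ independent signs. So $T^\circ$ converges in law to $N(0,1)$ and $N(\sqrt\gamma,1)$, respectively.

Pass to a further subsequence on which $p_0$ and $p_1$ converge, and use the same letters for their limits. Let $w=\sqrt\gamma/2$. The test that declares membership when $T>w-z(2B-1)$ has limiting advantage
$$\mathrm{Adv}(z)=p_1\Phi(w+z)+(1-p_1)\Phi(w-z)-p_0\Phi(z-w)-(1-p_0)\Phi(-z-w).$$
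The value $\mathrm{Adv}(0)=2\Phi(w)-1$ is the largest advantage allowed by $g_{\sqrt\gamma}$. But $\mathrm{Adv}'(0)=2\Phi'(w)(p_1-p_0)>0$. A small fixed $z>0$ therefore beats the Gaussian curve by a constant, which proves (a). ∎

## Appendix E. Proofs of Theorem 5.3 and Corollary 5.2

### E.1 Finite Fisher information

By Stam's inequality [21], $S_k$ and all its Gaussian convolutions have Fisher information at most $\mathcal J/k$. De Bruijn's identity then gives
$$h(S_k+\sqrt sZ)-h(S_k)\le\frac{s\mathcal J}{2k}.$$
Combining this with data processing and (2), for every $\tau\ge0$ and $s>0$,
$$D_k\le\mathrm{KL}\big(S_k\,\|\,N(0,kI)\big)\le\frac{CL^4d}s+\frac{s\mathcal J}{2k}.$$
Optimizing over $s$ gives $D\le CL^2\sqrt{d\mathcal J/n}$. We also have $\bar\mu^2\le d/n$, and $\mathcal J\ge d$ by the Cramér–Rao inequality. So (6) holds with $\rho=\sqrt{d\mathcal J/n^3}$, and (7) proves Theorem 5.3(a). ∎

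### E.2 Four moments

Here constants may depend on $\kappa$ and $\Lambda_0$. The proof does not use Theorem 4.1. Instead, the success of the linear attack at all smaller batch sizes bounds $D$.

**Step 1: A lower bound on every $I_k$.** Let $\ell_k,\mu_k,\bar\mu_k,P^k_0,P^k_1$ be our objects for batch size $k\in\{1,\dots,n\}$, with $\sigma$ unchanged. As in Appendix C, $\bar\mu_k^2\le\Lambda$ and $\mathbb E\mu_k^4\le\kappa\bar\mu_k^4$. Hence $\mathbb E_1\ell_k^2\le C$.

Put $M=\frac14\log n$, $f_k=\min(\ell_k,M)$ and $z_k=\mathbb E_0e^{f_k}$. Then
$$\mathbb E_1|\ell_k-f_k|\le\mathbb E_1\ell_k^2/M\le C/M .$$
As in Appendix A.2, the conditional law of $\ell_k$ under $P_0^k$ is within $C\mu_k/\sqrt k$ of $N(-\mu_k^2/2,\mu_k^2)$ in $W_1$. The function $t\mapsto e^{\min(t,M)}$ is $e^M$-Lipschitz, so $z_k\le1+Cn^{1/4}/\sqrt k$.

With $Q_k=z_k^{-1}e^{f_k}P_0^k$, we obtain
$$0\le\mathrm{KL}(P_1^k\|Q_k)=I_k-\mathbb E_1f_k+\log z_k\le I_k-\frac{\bar\mu_k^2}2+\frac C{\log n}+\frac{Cn^{1/4}}{\sqrt k}.\tag{9}$$

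**Step 2: An upper bound on $D$.** Since $Y_0$ is Gaussian,
$$D_k=\tfrac12\log\det(V_kV_0^{-1})-\sum_{j=1}^kI_j\le\frac\Lambda2+\sum_{j=1}^{k-1}\frac{\bar\mu_j^2}2-\sum_{j=1}^kI_j .$$
By (9), this is at most $Cn/\log n$. Lemma 4.1 now gives $I_n\le\bar\mu^2/2+C/\sqrt{\log n}$.

**Step 3: Conclusion.** Using (9) at $k=n$, we get $\mathrm{KL}(P_1\|Q_n)\le C/\sqrt{\log n}$. We also get
$$-C/\sqrt{\log n}\le\mathbb E_1f_n-I_n\le\log z_n\le Cn^{-1/4}.$$
Lemma 4.2 with $\tilde\ell=f_n-\log z_n$ proves Theorem 5.3(b). ∎

### E.3 One pass over the data

The argument is the isolation property of [18]. Fix a test with false positive rate $\alpha$, and consider the alternative in which the target belongs to batch $t$.

The updates before step $t$ have the same law under both hypotheses. They are also independent of the target and of batch $t$. The updates after step $t$ are generated from the earlier ones by the same kernel under both hypotheses.

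Conditionally on the past $\mathcal H$, the test is therefore a randomized one-step test. Let $\alpha(\mathcal H)$ be its conditional false positive rate. By convexity, its false negative rate is at least
$$\mathbb Eg_{\mu_*}(\alpha(\mathcal H))-\varepsilon\ge g_{\mu_*}(\alpha)-\varepsilon .$$
Averaging over $t$ proves Corollary 5.2. ∎
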